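# Finite-Sample Sub-sampling with Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions predict the error of a model fitted to a weighted sub-sample. The prediction rests on a linearization, and the actual fit can be biased or even undefined. We ask how many extra points are needed to make the prediction true. For least squares, with any full-rank matrix of predictors and any sampling design, we give a sampler whose fit is exactly unbiased and whose mean squared error is at most the predicted one, for every response. The extra points are bounded by an explicit function of the hat matrix. For predictions in dimension $d$, a design of size $m$ needs at most $(\sqrt m+\sqrt d)^2$ points in expectation. With no information about the residuals, $d+d/\epsilon$ points in expectation give relative loss $1+\epsilon$, and both constants are optimal.

## 1 Introduction

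A large dataset is often replaced by a small weighted sample, which is cheaper to store or label and can be passed to ordinary fitting software. Ting and Brochu [15] gave a general rule for drawing it. They approximate the estimator by a sum of influences $\psi_i$, so that sampling with small probabilities $\pi_i$ has predicted error $\sum_i\|\psi_i\|^2/\pi_i$. The best design is then $\pi_i\propto\|\psi_i\|$. For the predictions of a linear regression, this is the absolute residual times the square root of the leverage. Their optimality theorem is asymptotic and requires a lower bound on the probabilities.

At a finite sample size the prediction can fail badly. Inverse probability weights are unbiased for the loss, but not for its minimizer. A point with no influence may be essential for identifying the model. In a one-way layout with $d$ large groups, independent sampling needs order $d\log d$ points merely to meet every group, whatever error the influences predict.

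We ask what the linearization costs. *Given a design, how many more points does a weighted sample need for the actual fit to be unbiased and to have at most the error that the influence function predicts?*

For least squares, we show that it suffices to add

$$\sum_{i,j}H_{ij}^2\,\frac{\pi_i/t_i}{\pi_j/t_j}$$

points in expectation. Here $H$ is the hat matrix and $t_i$ is the squared influence of point $i$ per unit squared residual. There is no asymptotic regime, exceptional event or statistical model. The weights are positive, and the estimator is ordinary weighted least squares.

The sampler sees only the predictors and the design, and its guarantee holds for every response. This matters because a single, fully known response can be fitted exactly from $O(d)$ points by Carathéodory's theorem. Such a sample carries no guarantee for other responses and cannot be chosen before the labels are collected.

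### 1.1 Related work

Ma et al. [11] also derive root-leverage sampling from an asymptotic variance. The closest finite-sample result for general designs that we know is due to Niu, Garg, Dereziński and Liao [13]. For independent draws, they recover the first-order variance up to a remainder, conditionally on a good event, when every sampling rate exceeds the leverage by a logarithmic factor. They reduce the bias with the leverage-corrected weights of [14]. We use a Bernoulli version of these weights, which removes the bias entirely when applied to one point at a time.

Exactly unbiased sub-samples are known from volume sampling. Dereziński and Warmuth [5] obtain relative loss $d+1$ from $d$ points, and their backward elimination is a precursor of our martingale argument. Dereziński, Warmuth and Hsu [6] reach relative loss $1+\epsilon$ with $O(d\log d+d/\epsilon)$ points. For the coefficients, Dereziński et al. [4] use $O(d\log n+\phi/\epsilon)$ points, where $\phi=\operatorname{tr}(X^TX)^{-1}$. Chen and Price [2] obtain the optimal order $d/\epsilon$ for the loss without unbiasedness. The corresponding special cases of our theorem are $d+d/\epsilon$ and $d+\phi/\epsilon$, although our sizes, like those of [15], are expectations. Bounds with these constants were known for uncorrelated noise of constant variance [1].

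Sampling through a martingale of partial decisions goes back to Deville and Tillé [7]. Entrywise squares like $H_{ij}^2$ also occur in the replica approximations to resampling of Malzahn and Opper [12]. Kolossov, Montanari and Tandon [10] show that biased selection can do better under a statistical model. Our target throughout is the fit to the full data.

## 2 Influence functions and unbiased sub-samples

Let $X\in\mathbb R^{n\times d}$ have rank $d<n$ and rows $x_i^T$. Zero rows play no role and are discarded. Write $H=X(X^TX)^{-1}X^T$ and $h_i=H_{ii}$. For a response $y\in\mathbb R^n$, let $\hat\theta$ be the least squares fit and $r=y-X\hat\theta$ its residual.

A task is a nonzero positive semidefinite matrix $M$, with $\|\theta\|_M^2=\theta^TM\theta$. Predictions correspond to $M=X^TX$ and coefficients to $M=I$. The influence of point $i$ is $\psi_i=(X^TX)^{-1}x_ir_i$, so

$$\|\psi_i\|_M^2=t_ir_i^2,\qquad t_i=\|(X^TX)^{-1}x_i\|_M^2 .$$

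For predictions, $t_i=h_i$.

A *sub-sample* is a random vector of weights $w\ge0$ for which $A=\sum_iw_ix_ix_i^T$ is invertible. Its support is $T$, and its estimate is $\tilde\theta=A^{-1}\sum_iw_ix_iy_i$. It is *unbiased* if $\mathbb E\tilde\theta=\hat\theta$ for every $y$.

We describe a *design* by positive numbers $z_i$, with nominal sampling rates $\pi_i=t_i/z_i$. Its predicted error is then $\sum_iz_ir_i^2$. Define

$$m(z)=\sum_i\frac{t_i}{z_i}+\Gamma(z),\qquad 
\Gamma(z)=\sum_{i,j}H_{ij}^2\frac{z_j}{z_i}=d+\sum_{i<j}H_{ij}^2\frac{(z_i-z_j)^2}{z_iz_j}. \tag{1}$$

The first term of $m(z)$ is the nominal sample size, and $\Gamma(z)$ is the overhead. Theorem 2 below gives an unbiased sub-sample with

$$\mathbb E|T|\le m(z),\qquad \mathbb E\|\tilde\theta-\hat\theta\|_M^2\le\sum_iz_ir_i^2\quad\text{for every }y. \tag{2}$$

## 3 Sampling design and estimation

The sampler starts from the full data and thins it one point at a time. We describe the weights, then the probabilities, and then the choice of design.

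### 3.1 Estimation from samples

Let $w$ be the current weights, $\theta$ the current fit and $\rho_j=y_j-x_j^T\theta$ the current residuals. Put $g_j=w_jA^{-1}x_j$, and let $\ell_j=x_j^Tg_j$ be the current leverage.

Fix a point $i$ with $\ell=\ell_i\in(0,1)$. By the Sherman–Morrison formula, multiplying $w_i$ by $f\geq0$ changes the fit by $\frac{f-1}{1+(f-1)\ell}\,g_i\rho_i$. For $p\in(\ell,1)$, toss $Z\sim\mathrm{Bernoulli}(p)$ and take $f=Z(1-\ell)/(p-\ell)$. The new fit is

$$\theta'=\theta+\Big(\frac Zp-1\Big)\frac{g_i\rho_i}{1-\ell}. \tag{3}$$

This is a Horvitz–Thompson increment applied to Cook's deletion influence [3]. It is exact and has mean zero.

### 3.2 Sampling probabilities

We regard $z_j\rho_j^2$ as the variance that point $j$ is still allowed to spend, and track

$$\Phi(y)=\|\theta\|_M^2+\sum_jz_j\rho_j^2 .$$

For the point $i$, define

$$a=g_i^T\Big(M+\sum_{j\ne i}z_jx_jx_j^T\Big)g_i,\qquad c=z_i(1-\ell)^2,\qquad q=\frac a{a+c}, \tag{4}$$

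with $q=1$ if $\ell=1$. The quantity $a$ measures the influence of the point on the task and on the other residuals.

The step (3) raises the expected sum of the terms of $\Phi$ other than $z_i\rho_i^2$ by $(1/p-1)a\rho_i^2/(1-\ell)^2$. This equals the allowance $z_i\rho_i^2$ when $p=q$. The residual cancels, so the same probability is correct for every response.

### 3.3 Regularization

The choice $p=q$ can give $p\le\ell$, and hence an infinite or negative weight. We avoid this by spending the allowances over several rounds and putting a floor under each probability. The schedule and floor below add nothing to the bound on the sample size.

> **Algorithm 1.** Start with $w_i=1$, the given $z_i$, and $s=(n-d)/(n-2d+m(z))$.
>
> While $s>0$, put $s'=\max(2s-1,0)$ and visit in turn each $i$ with $w_i>0$:
>
> 1. Compute $\ell,a,q$ from the current $w$ and $z$, and set
> $$p=\max\Big\{\frac{q-s'\ell}{1-s'},\ \frac{(1+\ell)\sqrt\ell}{2}\Big\},\qquad \bar q=s'\ell+(1-s')p .$$
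> 2. If $p\ge1$, change nothing.
> 3. Otherwise, with probability $p$ set
> $$w_i\leftarrow w_i\,\frac{1-\ell}{p-\ell},\qquad z_i\leftarrow\frac{s'a}{(p-\ell)\bar q},$$
> and with probability $1-p$ set $w_i=z_i=0$.
>
> At the end of the round, set $s\leftarrow s'$. When $s=0$, return $w$.

### 3.4 Optimal design

Suppose $\sigma_i\ge0$ are anticipated sizes of the residuals and the target error is $\epsilon$. The design that is best for the guarantee (2) solves

$$\text{minimize } m(z)\quad\text{subject to}\quad\sum_iz_i\sigma_i^2\le\epsilon. \tag{5}$$

Without $\Gamma$, this is the uncapped design problem of [15]. Its value is $m_0=(\sum_i\sigma_i\sqrt{t_i})^2/\epsilon$. The overhead acts as a regularizer with no tuning parameter.

**Proposition 1.** *Suppose $M\succ0$, $\sigma\ne0$, and the graph with edges $\{H_{ij}\ne0\}$ is connected. Then (5) is convex in $\log z$ and has a unique solution. For some $\lambda>0$, it satisfies*

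$$z_i^2=\frac{t_i+\sum_jH_{ij}^2z_j}{\lambda\sigma_i^2+\sum_jH_{ij}^2/z_j}. \tag{6}$$

*The normalized rates $\pi_i/\sum_j\pi_j$ become proportional to $\sigma_i\sqrt{t_i}$ as $\epsilon\to0$, and to $t_i$ as $\epsilon\to\infty$.*

For predictions, leverage sampling and influence sampling are thus the two ends of one family. Leverage minimizes the bound when the budget is barely above $d$, and residual times root leverage minimizes it when the budget is large.

### 3.5 Computation

There are $\lceil\log_2(1+\frac{n-d}{m(z)-d})\rceil$ rounds. Both $A^{-1}$ and $M+\sum_jz_jx_jx_j^T$ change by rank-one updates, so a round costs $O(nd^2)$ arithmetic operations. This is no faster than solving one full regression. The savings are in labels, storage and repeated use of the sample.

## 4 Examples

### 4.1 Influence on predictions

Let $M=X^TX$, and let $\pi_i\ge0$ be any rates with sum $m>0$. Put $\kappa=\sqrt{m/d}$ and $z_i=h_i/(\pi_i+\kappa h_i)$. Then $\sum_ih_i/z_i=m+\kappa d$. Since $z_j\le1/\kappa$ and $\sum_jH_{ij}^2=h_i$, we also have $\Gamma(z)\le(m+\kappa d)/\kappa$. Hence (2) gives

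$$\mathbb E|T|\le(\sqrt m+\sqrt d)^2,\qquad 
\mathbb E\|X(\tilde\theta-\hat\theta)\|^2\le\sum_i\frac{h_ir_i^2}{\pi_i+\kappa h_i}. \tag{7}$$

The relative overhead vanishes as $m/d\to\infty$, uniformly over all data and designs.

Taking $\pi_i\propto|r_i|\sqrt{h_i}$ gives error at most $(\sum_i|r_i|\sqrt{h_i})^2/m$, the value predicted for optimal influence sampling. Taking $\pi_i\propto\sigma_i\sqrt{h_i}$ and $m=m_0$, and recalling that $\Gamma\geq d$, shows that the value of (5) lies between $m_0+d$ and $(\sqrt{m_0}+\sqrt d)^2$.

If the sizes $\sigma_i=|y_i-x_i^T\theta_0|$ come from a pilot estimate, the fit remains unbiased however poor the pilot is. By the triangle inequality, its root mean squared error under (7) is at most

$$\frac{\sum_i\sigma_i\sqrt{h_i}}{\sqrt m}+\Big(\frac dm\Big)^{1/4}\|X(\theta_0-\hat\theta)\| .$$

### 4.2 Unknown residuals

With no information about $y$, take $z_i=\epsilon$ for all $i$. Then $\Gamma=d$, and

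$$\mathbb E|T|\le d+\frac{\operatorname{tr}\big(M(X^TX)^{-1}\big)}{\epsilon},\qquad \mathbb E\|\tilde\theta-\hat\theta\|_M^2\le\epsilon\|r\|^2 .$$

For coefficients, the size is $d+\phi/\epsilon$. For predictions, $d+d/\epsilon$ points give $\mathbb E\|y-X\tilde\theta\|^2\le(1+\epsilon)\|r\|^2$.

The sharper size bound in Theorem 2 gives, for any $m\in(d,n)$, a sub-sample of expected size at most $m$ with

$$\mathbb E\|X(\tilde\theta-\hat\theta)\|^2\le\frac{d\,(n-m)}{(m-d)(n-d)}\,\|r\|^2 .$$

This matches the limiting error of a random orthogonal sketch with $m$ rows [8], which reads all $n$ responses.

### 4.3 Equiangular predictors

Suppose the $h_i$ are equal and the off-diagonal $H_{ij}^2$ are equal. After cross-multiplying (6), the terms $j=i$ cancel, so $H_{ii}^2$ may be replaced there by the off-diagonal value. For predictions this gives $\pi_i\propto\sqrt{\sigma_i^2+\alpha}$ for a constant $\alpha>0$. This is a smooth form of the floor used in [15].

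## 5 Error analysis

We now state the guarantee and the extent to which it is optimal. The proofs are in the appendix.

**Theorem 2.** *For every $X$, task $M$ and design $z$, Algorithm 1 returns a sub-sample such that, for every $y\in\mathbb R^n$,*

$$\mathbb E\tilde\theta=\hat\theta,\qquad \mathbb E\|\tilde\theta-\hat\theta\|_M^2\le\sum_iz_ir_i^2 ,$$

*and*

$$\mathbb E|T|\le d+\Big(\frac1{m(z)-d}+\frac1{n-d}\Big)^{-1}\le m(z).$$

**Theorem 3.**

*(a) Every unbiased sub-sample that satisfies the error bound of Theorem 2 for all $y$ has*

$$\mathbb P(j\in T)\ge\frac{t_j}{t_j+z_j(1-h_j)^2+\sum_{k\ne j}H_{jk}^2z_k}\qquad\text{whenever }t_j>0 .$$

*(b) Fix $\epsilon>0$. There are matrices $X$, with $d\to\infty$, for which every sub-sample satisfying $\mathbb E\|X(\tilde\theta-\hat\theta)\|^2\le\epsilon\|r\|^2$ for all $y$, unbiased or not, has*

$$\mathbb E|T|\ge(1-o(1))(d+d/\epsilon).$$

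Part (a) is a version of the Godambe–Joshi bound [9]. To interpret it, take the prediction task and repeat every row, with its $z_i$, a growing number of times. Both terms of $m(z)$ stay fixed, and the lower bounds sum in the limit to $\sum_i\pi_i$. The nominal size is therefore necessary for every design in this limit. Part (b) shows that, for constant designs, the overhead $\Gamma=d$ is necessary as well. We do not prove that all of $\Gamma(z)$ is necessary for non-constant designs.

## 6 Conclusion

For least squares, the error predicted by the influence function can be guaranteed at every sample size, with no bias, at the cost of at most $\Gamma(z)$ extra points in expectation. The method recomputes each influence on the current sample and includes the effect of a point on the other residuals. It relies on the fact that changing one weight moves the fit along a straight line, so other losses would need a further idea.

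## A Proof of Theorem 2

The proof has two parts. The first shows that $\Phi(y)$ is a supermartingale for every $y$, which bounds the error. The second applies this to the coordinate vectors $y=e_j$ to bound the size. During a visit to point $i$, expectations are conditional on the past, and primes on state variables denote their values after the visit.

**The algorithm is well defined.** Since $M\ne0$, we have $m(z)>d$, so initially $0<s<1$. Each round doubles $1-s$ until it reaches $1$. A coin is tossed only if $0<\ell<1$, and then $\ell<p<1$ because $(1+\ell)/2>\sqrt\ell$. Retained weights therefore stay positive and finite. Deleting a point with $\ell<1$ leaves $A$ invertible.

Let $P_{jk}=x_j^Tg_k$. This matrix is idempotent, and $P_{ij}P_{ji}=w_iw_j(x_i^TA^{-1}x_j)^2$. Hence

$$P_{ij}P_{ji}\ge0,\qquad\sum_{j\ne i,\ w_j>0}P_{ij}P_{ji}=\ell(1-\ell). \tag{8}$$

In rounds with $s'>0$, every retained point has $z_j>0$. Indeed, if this holds before a toss, then (8) gives $a\ge\sum_{j\ne i}z_jP_{ji}^2>0$, so it holds afterwards.

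**Bias and error.** By (3), the fit is a martingale with a bounded number of steps. Thus $\mathbb E\tilde\theta=\hat\theta$.

If point $i$ survives a toss, (3) gives

$$g_i'=g_i/p,\qquad \ell_i'=\ell/p,\qquad \rho_i'=(1-\ell/p)\frac{\rho_i}{1-\ell},$$

where the first identity is the case $y=e_i$. The terms of $\Phi$ other than $z_i\rho_i^2$ form a quadratic in $\theta$ with leading matrix $M+\sum_{j\ne i}z_jx_jx_j^T$. Therefore

$$\mathbb E\Phi'(y)-\Phi(y)=-(c-\bar c)\frac{\rho_i^2}{(1-\ell)^2}, \tag{9}$$

where

$$\bar c=\Big(\frac1p-1\Big)a+p\cdot\frac{s'a}{(p-\ell)\bar q}\Big(1-\frac\ell p\Big)^2=a\Big(\frac1{\bar q}-1\Big).$$

The last equality uses $s'(p-\ell)=p-\bar q$. The definition of $p$ gives $\bar q\ge q$, so $\bar c\le c$. Thus $\Phi(y)$ is a supermartingale. In terms of the initial $z$,

$$\mathbb E\|\tilde\theta\|_M^2\le\|\hat\theta\|_M^2+\sum_iz_ir_i^2 .$$

Together with unbiasedness, this is the error bound.

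**Size.** Give each retained point a level $s_j$, equal to $s$ before its visit in the current round and to $s'$ after it. For a retained point put

$$U_j=1-2s_j(1-\ell_j)+\frac{s_j^2}{z_j}\Phi(e_j),$$

where $s_j^2/z_j$ is read as $0$ if $s_j=0$. For a deleted point put $U_j=0$.

At the end, $\sum_jU_j=|T|$. At the start,

$$\Phi(e_j)=t_j+z_j(1-2h_j)+\sum_kH_{jk}^2z_k, \tag{10}$$

so

$$\sum_jU_j=n-2s(n-d)+s^2\big(n-2d+m(z)\big).$$

For the initial value of $s$, this equals the size bound of the theorem. It remains to show that no visit increases $\sum_jU_j$ in expectation.

For the visited point, $\Phi(e_i)=a+c$. If $\ell<1$, then $c>0$, and with $u=s(1-\ell)$ we have

$$U_i=(1-u)^2+u^2\frac ac=q+\frac{(1-q-u)^2}{1-q}. \tag{11}$$

*Visits without a toss.* Only $s_i$ changes, falling from $s$ to $s'$. If $\ell=1$, the definition shows that $U_i$ does not increase. If $\ell<1$, then $p\ge1$ means that $1-q\le s'(1-\ell)\le u$. By (11), $U_i$ again does not increase.

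*Visits with a toss.* Put $u'=s'(1-\ell/p)=1-\bar q/p$. If the point survives and $s'>0$, then

$$U_i'=(1-u')^2+\frac{s'^2a}{p^2z_i'}=(1-u')^2+u'\,\frac{\bar q}p=\frac{\bar q}p .$$

If it survives and $s'=0$, then $U_i'=1=\bar q/p$ as well. In both cases $\mathbb EU_i'=\bar q$.

For $j\ne i$, the numbers $s_j$ and $z_j$ are unchanged. The leverage $\ell_j$ has zero expected change, by (3) with $y=e_j$. For that response $\rho_i=-P_{ij}$. So (9) shows that $\sum_{j\ne i}U_j$ falls in expectation by $(c-\bar c)b$, where

$$b=\frac1{(1-\ell)^2}\sum_{j\ne i,\ w_j>0}\frac{s_j^2}{z_j}P_{ij}^2\ge0 .$$

We must therefore prove

$$U_i+(c-\bar c)b\ge\bar q. \tag{12}$$

If $\bar q=q$, this follows from (11). Otherwise the floor is active, so $p=(1+\ell)\sqrt\ell/2$. Put $v=s'\ell$.

Suppose first that $s'>0$. All retained points have level at least $s'$, so Cauchy–Schwarz and (8) give

$$ab\ge\frac1{(1-\ell)^2}\Big(\sum_{j\ne i,\ w_j>0}s_jP_{ij}P_{ji}\Big)^2\ge v^2 .$$

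Using $c\ge\bar c$, the first form in (11), and $u^2a/c+v^2c/a\ge2uv$, we obtain

$$U_i+(c-\bar c)b\ge(1-u)^2+2uv-v^2\Big(\frac1{\bar q}-1\Big).$$

This inequality also holds when $s'=0$, since then $v=0$. Its right side equals

$$\bar q+(1-u-v)^2-\frac{(\bar q-v)^2}{\bar q}.$$

Finally, $1-s\ge(1-s')/2$ and $\bar q\ge\ell$, so

$$1-u-v=(1-s)(1-\ell)+(1-s')\ell\ \ge\ (1-s')\frac{1+\ell}2\ \ge\ \frac{(1-s')p}{\sqrt{\bar q}}=\frac{\bar q-v}{\sqrt{\bar q}}\ \ge\ 0 .$$

This proves (12) and the theorem. ∎

## B Proof of Theorem 3

(a) Take $y=e_j$. Then $\tilde\theta=0$ unless $j\in T$. By unbiasedness and Cauchy–Schwarz,

$$t_j=\|\mathbb E\tilde\theta\|_M^2\le\mathbb P(j\in T)\,\mathbb E\|\tilde\theta\|_M^2 .$$

The assumed error bound shows that the last factor is at most (10), which is the stated denominator.

(b) Let $X$ have independent standard Gaussian entries, with $n=\lceil d^{3/2}\rceil$. With probability tending to one, $\lambda_{\min}(X^TX)\ge(1-o(1))n$. Fix $\delta>0$. For a set $S$ of $k$ rows, put

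$$f_S=\operatorname{tr}(X_S^TX_S+\delta dI)^{-1},\qquad \mu_k=\mathbb E_Xf_S .$$

The gradient of $f_S$ is $-2X_S(X_S^TX_S+\delta dI)^{-2}$, whose Frobenius norm is at most $\delta^{-3/2}/d$. Gaussian concentration gives

$$\mathbb P(f_S<\mu_k-d^{-1/8})\le\exp(-\delta^3d^{7/4}/2).$$

There are only $2^n$ sets. For large $d$, we can therefore fix an $X$ that satisfies the eigenvalue bound and has $f_S\ge\mu_{|S|}-d^{-1/8}$ for all $S$.

We next bound the numbers $\mu_k$. For a Gaussian matrix and $i\in S$, let $\xi_i=x_i^T(X_{S\setminus i}^TX_{S\setminus i}+\delta dI)^{-1}x_i$. Its mean is $\mu_{k-1}$. The Sherman–Morrison formula gives $d-\delta df_S=\sum_{i\in S}\xi_i/(1+\xi_i)$. By Jensen's inequality,

$$d(1-\delta\mu_k)\le k\,\frac{\mu_{k-1}}{1+\mu_{k-1}} .$$

Eigenvalue interlacing gives $\mu_k\le\mu_{k-1}\le\mu_k+1/(\delta d)$. For our fixed $X$, the number $F_S=f_S+d^{-1/8}+1/(\delta d)$ thus dominates both means. It follows that every nonempty $S$ satisfies

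$$\frac{|S|}d\ge1+\frac1{F_S}-\delta(1+F_S). \tag{13}$$

Now consider any sub-sample, and write $\tilde\theta=Jy$. Then $JX=I$, and the columns of $J$ vanish outside $T$. The Gauss–Markov theorem gives $JJ^T\succeq(X_T^TX_T)^{-1}$. Summing the assumed error bound over $y=e_1,\dots,e_n$ yields

$$\epsilon(n-d)\ge\mathbb E\|XJ-H\|_F^2=\mathbb E\|XJ\|_F^2-d\ge(1-o(1))\,n\,\mathbb Ef_T-d .$$

Hence $\mathbb EF_T\le\epsilon+o(1)$. The right side of (13) is convex and decreasing in $F_S$, so

$$\mathbb E|T|/d\ge1+1/\epsilon-\delta(1+\epsilon)-o(1).$$

Letting $\delta$ tend to zero sufficiently slowly completes the proof. ∎

## C Proof of Proposition 1

In the variables $\log z_i$, the objective and the constraint are nonnegative combinations of exponentials of linear functions. Both are convex, and the objective is strictly convex because every $t_i>0$.

On a feasible sublevel set, the terms $t_i/z_i$ bound every $z_i$ away from zero. The constraint bounds at least one $z_i$ from above, and $\Gamma$ bounds the ratios along edges. By connectedness the set is compact, so a unique solution exists.

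Scaling $z$ upward lowers $m(z)$, so the constraint is active. The Lagrange condition is

$$-\frac{t_i}{z_i}+\sum_jH_{ij}^2\Big(\frac{z_i}{z_j}-\frac{z_j}{z_i}\Big)+\lambda\sigma_i^2z_i=0 ,$$

which is (6). Summing over $i$ gives $\lambda\epsilon=\sum_it_i/z_i>0$.

As $\epsilon\to\infty$, comparison with a constant design gives $m(z)\le d+O(1/\epsilon)$. By (1) and connectedness, all ratios $z_i/z_j$ tend to one.

For the other limit, let $\bar\pi$ be the normalized rates, and put $V(\nu)=\sum_it_i\sigma_i^2/\nu_i$ for a probability vector $\nu$, omitting terms with $\sigma_i=0$. The active constraint gives $V(\bar\pi)=\epsilon\sum_i\pi_i\le\epsilon\,m(z)$. For any fixed positive $\nu$, the design $z_i=\epsilon t_i/(\nu_iV(\nu))$ is feasible and has objective $V(\nu)/\epsilon+O(1)$. Hence $V(\bar\pi)\to\inf V$ as $\epsilon\to0$.

The function $V$ is lower semicontinuous on the simplex. By Cauchy–Schwarz, its only minimizer is proportional to $\sigma_i\sqrt{t_i}$, so $\bar\pi$ converges to it. ∎
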